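# Rotation and scaling from the moduli of noisy Fourier coefficients: optimal rates for images with smooth convex edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fourier–Mellin method estimates rotation and scaling after discarding the Fourier phase. We ask what this costs when the images have edges. Finitely many similar copies of an unknown template are observed on a square frame in white noise of known level $\epsilon$, and only the moduli of their Fourier coefficients are kept. The template is a finite sum of smooth pieces bounded by smooth convex contours of positive curvature. Its copies span less than half the frame, and its power spectrum has no rotational symmetry besides the half-turn.

If the convex hull of the template does not have constant width, the optimal rate is $\epsilon^{4/3}$. A Fourier–Mellin criterion reaches it for every Mellin exponent between $9/4$ and $3$. For a single contour we compute the exact efficiency bound and attain it without knowing the template. If that contour has constant width, the scaling keeps the rate $\epsilon^{4/3}$, but the optimal rate for the rotation drops to $\epsilon$.

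*Key words and phrases:* Image registration, Fourier–Mellin transform, White noise model, Semi-parametric efficiency, Width function.

*AMS subject classifications:* Primary 62F12; secondary 62G20, 42B10, 52A10.

## 1 Introduction

The modulus of the Fourier transform of an image ignores translations, and in log-polar coordinates it turns rotation and scaling into shifts. This is the basis of Fourier–Mellin registration (Reddy & Chatterji [14]). Implementations commonly emphasize the high frequencies before matching; see [14] and Yamashita *et al.* [18].

Bigot, Gamboa & Vimond [6] analyzed the method for an unknown template in white noise of level $\epsilon$. They weight the power spectrum by $r^\sigma$, a factor introduced to make the Mellin transform converge at the origin, and obtain errors of order $\epsilon$. Their motivating images, butterflies on a black background, jump across a contour. For such images their rate theorem requires $\sigma<3/2$.

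Edges should allow better than $\epsilon$. Arias-Castro & Zheng [2] obtain the rate $1/n$, which corresponds to $\epsilon^2$, for the shift of a known discontinuous signal. They suggest that the usual rate is also suboptimal for unknown discontinuous templates. Smooth contours can themselves be estimated at almost the rate $\epsilon^2$ (Korostelev & Tsybakov [13]). These results use the phase, as do the registration bounds of [1], [15] and the semi-parametric theory of shifted curves [8], [17].

For the modulus alone, Bianchi, Gardner & Kiderlen [4] reconstruct convex bodies consistently from noisy measurements. In the noiseless case, it is classical that the Fourier transform of a convex body oscillates at a frequency given by its width (Herz [10], Kobayashi [12], Bianchi [3]).

We ask how much of the accuracy offered by an edge survives the loss of the phase. We know of no earlier treatment of this question. Under the assumptions of Section 2, the answer has three parts.

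1. If the convex hull of the template does not have constant width, the optimal rate is $\epsilon^{4/3}$ (Theorems 4.1 and 4.2). A version of the criterion of [6] attains it for $9/4<\sigma<3$.
2. For a single contour, the moduli act as a noisy measurement of the width function. This gives the exact optimal covariance, and an estimator that does as well as if the template were known up to a similarity (Theorem 4.3).
3. For a single contour of constant width, the rotation cannot be estimated faster than $\epsilon$, although the scaling can (Theorem 4.4).

The data here are the moduli of the Fourier coefficients of the frame, as in an FFT without zero padding. Our upper bounds remain valid if more is observed. The lower bounds are not claimed for oversampled noisy moduli.

Section 2 presents the model and Section 3 describes the power spectrum. Section 4 contains the estimators and the main theorems. Section 5 makes the comparison with complete images. The proofs are in the appendix.

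## 2 A phaseless model for registration

### 2.1 Model assumptions

Identify $\mathbb R^2$ with $\mathbb C$ and let $\mathcal D=[-\pi,\pi]^2$. For a fixed $J\ge2$, consider
$$dY_j(x)=f_j(x)\,dx+\epsilon\,dW_j(x),\qquad f_j(x)=f\big(a_j^{-1}e^{-i\theta_j}(x-b_j)\big),\qquad x\in\mathcal D,$$
where $W_1,\dots,W_J$ are independent Brownian sheets and $\epsilon\to0$ is known. With $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx/2\pi$, the Fourier coefficients of $Y_j$ are $\hat f_j(k)+\epsilon\xi_{jk}$. The *phaseless data* are
$$X_{jk}=|\epsilon^{-1}\hat f_j(k)+\xi_{jk}|^2,\qquad k\in\mathbb Z^2,\quad j=1,\dots,J.$$

Frequencies have polar coordinates $(r,t)$. Let $\Lambda$ be the set of nonzero $k\in\mathbb Z^2$ with $0\le t<\pi$. The $\xi_{jk}$ with $k\in\Lambda\cup\{0\}$ are independent centered Gaussian variables with $\mathbb E|\xi_{jk}|^2=1$. They are circular for $k\ne0$ and real for $k=0$. Moreover $X_{j,-k}=X_{jk}$.

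A convex body with support function $h(t)$ has *width function* $w(t)=h(t)+h(t+\pi)$. We assume the following.

**A1** The template is $f=\sum_{n=1}^m u_n\mathbf 1_{K_n}$. Each $K_n$ is a convex body with $C^\infty$ boundary of positive curvature. Each $u_n\in C^\infty(\mathbb R^2)$ is real and does not vanish on $\partial K_n$. The support functions of two different pieces agree only on a null set.

We write $K$ for the convex hull of $\bigcup K_n$ and $w$ for its width function.

**A2** Each copy $b_j+a_je^{i\theta_j}K$ lies in the interior of $\mathcal D$ and has diameter less than a known $d_0<\pi$.

Assumption A1 allows non-convex or disconnected objects and interior edges, such as phantoms made of ellipses.

### 2.2 Identifiability of the model

For $\tau=(\log a,\theta)\in\mathbb R\times\mathbb R/\pi\mathbb Z$ and an even function $Q$, put $T_\tau Q(r,t)=a^4Q(ar,t-\theta)$. With $P=|\hat f|^2$, the power spectrum of $f_j$ is $P_j=T_{\tau_j}P$. We write
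$$\dot P=\nabla_\tau T_\tau P|_{\tau=0}=\big((4+r\partial_r)P,\,-\partial_tP\big)^T.$$

The parameters of interest are $\alpha_j=\tau_j-\tau_1$ for $j\ge2$. Their true values $\alpha_j^*$ lie in the interior of a known set $\mathcal A=[-A_0,A_0]\times\mathbb R/\pi\mathbb Z$. As in [6], rotations are identifiable modulo $\pi$ under the condition

**A3** $T_{(0,\theta)}P\ne P$ for $\theta\notin\pi\mathbb Z$.

Throughout, we put
$$R=\epsilon^{-2/3},\qquad L=\log R,\qquad\langle\omega\rangle=1+|\omega|.$$
Implicit constants may depend on the template but not on $\epsilon$. The symbols $\tilde O$ and $\tilde O_{\mathbb P}$ also hide fixed powers of $L$.

## 3 The power spectrum of an image with edges

### 3.1 Fringes and the width function

Consider first a single piece $f=u\mathbf 1_K$, with the sign chosen so that $u>0$ on $\partial K$. Let $x(t)$ be the boundary point with outer normal $e^{it}$. The radius of curvature there is $(h+h'')(t)$. Put
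$$A(t)=u(x(t))\sqrt{(h+h'')(t)/2\pi},$$
$$B(t)=A(t)^2+A(t+\pi)^2,\qquad C(t)=2A(t)A(t+\pi),\qquad v=(w,-w')^T.$$
We need the following form of the classical expansion [10].

**Lemma 3.1** *For a single piece and $r\ge1$,*
$$\hat f(r,t)=r^{-3/2}\Big\{e^{3\pi i/4-irh(t)}z(r,t)+e^{-3\pi i/4+irh(t+\pi)}\,\overline{z(r,t+\pi)}\Big\},\tag{3.1}$$
*where $z=A+iA_1/r+O(r^{-2})$ with $A_1$ real and smooth, and $r\partial_rz$ and $\partial_tz$ are bounded. There is a smooth $\pi$-periodic function $c$ such that, with $\varphi=rw(t)+c(t)/r$,*
$$P=r^{-3}(B-C\sin\varphi)+O(r^{-5}),\qquad\dot P=-r^{-2}(C\cos\varphi)\,v+O(r^{-3}).\tag{3.2}$$

Thus the signal reaches the noise level at frequencies of order $R$.

**Lemma 3.2** *Under A1, $\hat f$ and all its derivatives are $O(\langle\omega\rangle^{-3/2})$, so $P$ and all its derivatives are $O(\langle\omega\rangle^{-3})$. If $w$ is not constant, there is $\rho_0$ such that*
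$$\int_{\rho\le r\le2\rho}(y\cdot\dot P)^2d\omega\gtrsim\rho^{-2}|y|^2\qquad(\rho\ge\rho_0,\ y\in\mathbb R^2).\tag{3.3}$$

### 3.2 Interpolation of the periodogram

Let $\chi_0$ be smooth and radial, equal to $1$ for $|x|\le d_0$ and supported in $|x|<\pi$. Let $\kappa=\hat\chi_0/2\pi$, a Schwartz function. By A2, multiplication by $\chi_0$ leaves the autocorrelation of $f_j$ unchanged. Expanding the autocorrelation in Fourier series gives $P_j=\sum_kP_j(k)\kappa(\cdot-k)$. We therefore estimate $P_j$ by
$$\hat P_j=\epsilon^2\sum_k(X_{jk}-1)\kappa(\cdot-k)=P_j+N_j,\qquad N_j=\sum_k\zeta_{jk}\,\kappa(\cdot-k).\tag{3.4}$$
Here $\zeta_{jk}=2\epsilon\Re(\hat f_j(k)\bar\xi_{jk})+\epsilon^2(|\xi_{jk}|^2-1)$ is centered. For each $p<\infty$,
$$\|\zeta_{jk}\|_{L^p}\lesssim\nu_k:=\epsilon\langle k\rangle^{-3/2}\langle k/R\rangle^{3/2}.\tag{3.5}$$

### 3.3 The information in one modulus

For $k\neq0$, the variable $X_{jk}$ has the density $p_\lambda(x)=e^{-x-\lambda}I_0(2\sqrt{\lambda x})$ with $\lambda=R^3P_j(k)$, where $I_0$ is the modified Bessel function. Let $\ell_\lambda=\partial_\lambda\log p_\lambda$ be the score and $\iota(\lambda)=\mathbb E_\lambda\ell_\lambda^2$ the Fisher information.

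**Lemma 3.3** *For $n\ge1$ we have $|\partial_\lambda^n\log p_\lambda(x)|\lesssim(1+x)^n$. The function $\iota$ is smooth on $[0,\infty)$, its derivatives grow at most polynomially, and*
$$(1+2\lambda)^{-1}\le\iota(\lambda)\lesssim(1+\lambda)^{-1}.$$
*For $\lambda,\lambda'=\tilde O(1)$,*
$$\mathbb E_\lambda\ell_{\lambda'}=\iota(\lambda')(\lambda-\lambda')+\tilde O(|\lambda-\lambda'|^2),\qquad\mathbb E_\lambda(\ell_{\lambda'}-\ell_\lambda)^2=\tilde O(|\lambda-\lambda'|^2).\tag{3.6}$$

## 4 Optimal estimation of scaling and rotation

### 4.1 A lower bound

We say that a coordinate of $\alpha$ *cannot be estimated faster than* $\varrho_\epsilon$ if the following holds for some $c_0>0$ and all small $\epsilon$. Changing this coordinate by $2c_0\varrho_\epsilon$, with the template fixed, changes the law of the phaseless data by at most $1/2$ in total variation. Under one of the two laws, any estimator then has error at least $c_0\varrho_\epsilon$ with probability at least $1/4$.

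**Theorem 4.1** *Under A1 and A2, no coordinate of $\alpha$ can be estimated faster than $\epsilon^{4/3}$.*

### 4.2 A Fourier–Mellin criterion with a large exponent

Let $\chi\ge0$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For a cut-off $\delta\ge1$, put $d\mu=\chi(r/\delta)r^{2\sigma}\,dr\,dt/r$. With $\alpha_1=0$, let $\hat\alpha^{\delta}$ minimize over $\mathcal A^{J-1}$ the criterion
$$M_\epsilon(\alpha)=\frac1J\sum_{j=1}^J\Big\|T_{-\alpha_j}\hat P_j-\frac1J\sum_{l=1}^JT_{-\alpha_l}\hat P_l\Big\|^2_{L^2(\mu)}.$$
By Parseval's relation, this is the criterion of [6] with three changes. The periodogram is centered and interpolated, a smooth cut-off is applied after alignment, and all Fourier–Mellin coefficients are kept.

**Theorem 4.2** *Assume A1–A3 and $9/4<\sigma<3$.*

*(i) For $\delta=1$, we have $\hat\alpha^\delta-\alpha^*=O_{\mathbb P}(\epsilon)$.*

*(ii) If $w$ is not constant, $\delta\to\infty$ and $\delta\le\epsilon^{-2/3}$, then $\hat\alpha^\delta-\alpha^*=O_{\mathbb P}(\epsilon\delta^{-1/2})$. In particular, $\delta=\epsilon^{-2/3}$ gives the optimal rate $\epsilon^{4/3}$.*

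*Both bounds are locally uniform in $\alpha^*$.*

### 4.3 An efficient estimator for a single contour

From now on $m=1$. Define
$$\Phi(t)=\frac{c_*}{2\pi}\int_0^{2\pi}\frac{C(t)^2\cos^2\varphi}{(B(t)-C(t)\sin\varphi)^{2/3}}\,d\varphi,\qquad c_*=\frac13\int_0^\infty\iota(\lambda)\lambda^{-1/3}d\lambda,$$
and
$$\mathcal I=\int_0^\pi\Phi\begin{pmatrix}w^2&-ww'\\-ww'&w'^2\end{pmatrix}dt=\int_0^\pi\Phi\,vv^T\,dt.$$
The function $\Phi$ is continuous and positive. The matrix $\mathcal I$ is invertible exactly when $w$ is not constant. For the image $f_j$, the corresponding quantities are
$$v_j=a_jv(\cdot-\theta_j),\qquad\Phi_j=a_j^{4/3}\Phi(\cdot-\theta_j),\qquad\mathcal I_j=a_j^{10/3}\mathcal I.\tag{4.1}$$

We use the one-step method with sample splitting (see Bickel [5]), splitting the data into low and high frequencies. The first two steps treat each image separately, so we drop the index $j$ there.

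*Step 1: fitting the fringes.* Let $\mathcal H$ be the set of quadruples $\eta=(w,B,C,c)$ of $\pi$-periodic functions with $C^{100}$ norms at most $L$ such that
$$w\ge1/L,\qquad w+w''\ge1/L,\qquad B\ge C\ge1/L.$$
The true quadruple $\eta^*$ belongs to $\mathcal H$ for small $\epsilon$. Let $\mathcal H_0\subset\mathcal H$ be a minimal $R^{-3}$-net for the uniform norm. Put
$$Q_\eta=r^{-3}\{B-C\sin(rw+c/r)\},\qquad\|G\|_*^2=R^3\int_{R^{3/5}\le r\le R/(2L)}G^2r^3\,d\omega.$$
Let $\hat P^-$ be the sum defining $\hat P$ in (3.4), restricted to $|k|\le R/L$. The pilot $\tilde\eta=(\tilde w,\tilde B,\tilde C,\tilde c)$ minimizes $\|\hat P^--Q_\eta\|_*$ over $\mathcal H_0$.

*Step 2: correcting the width.* For $\eta\in\mathcal H$, define the functions of $(s,t,\varphi)$
$$\lambda_\eta=s^{-3}(B(t)-C(t)\sin\varphi),\qquad g_\eta=-s^{-2}C(t)\cos\varphi.$$
At a lattice point $k=(r_k,t_k)$, they are evaluated at
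$$s_k=r_k/R,\qquad t_k,\qquad\varphi_{\eta,k}=r_kw(t_k)+c(t_k)/r_k.$$
Call the results $\tilde\lambda_k$ and $\tilde g_k$ when $\eta=\tilde\eta$. Write $g_k$ for the value of $g_{\eta^*}$, and let $\lambda_k=R^3P(k)$.

Let $\Gamma:(0,\infty)\to[0,1]$ be smooth, supported in $[1/L,L]$ and equal to $1$ on $[2/L,L/2]$, with $|\Gamma'|\lesssim L$. Denoting the mean over $\varphi$ by $\mathrm{av}$, set
$$\tilde\Phi(t)=\int_0^\infty\Gamma(s)\,\mathrm{av}\big[\iota(\lambda_{\tilde\eta})g_{\tilde\eta}^2\big]\,s\,ds.$$
For a $\pi$-periodic function $\psi$, put
$$Z(\psi)=\int_0^\pi\psi\tilde w\,dt+R^{-3}\sum_{k\in\Lambda}\Gamma(s_k)\frac{\psi(t_k)}{\tilde\Phi(t_k)}\,\tilde g_k\,\ell_{\tilde\lambda_k}(X_k).$$
The error of this statistic is described by
$$V(\psi)=R^{-1}\sum_{k\in\Lambda}\Gamma(s_k)\psi(t_k)\,g_k\,\ell_{\lambda_k}(X_k).$$
Let $\mathcal F$ be the $\sigma$-field generated by all $X_{jk}$ with $|k|\le R/L$.

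**Proposition 4.1** *Assume A1 with $m=1$, and A2. Let $\psi$ be $\mathcal F$-measurable with $\|\psi\|_{C^1}=\tilde O(1)$. Suppose that $\psi\to\Phi\psi_0$ uniformly in probability, where $\psi_0$ is smooth and deterministic. Then*
$$\epsilon^{-4/3}\Big(Z(\psi)-\int_0^\pi\psi w\,dt\Big)=V(\psi_0)+o_{\mathbb P}(1)\ \xrightarrow{d}\ \mathcal N\Big(0,\int_0^\pi\psi_0^2\Phi\,dt\Big).$$

This is the error one would make by observing $w$ in white noise of local level $\epsilon^{4/3}\Phi(t)^{-1/2}$. It remains to align the curves $w_j$, which is a shape invariant problem as in [8], [17].

*Step 3: aligning the widths.* Let $\tilde\alpha_j=(\log\tilde a_j,\tilde\theta_j)$ be the estimator of Theorem 4.2(i), computed from the $\hat P_j^-$. With $\tilde v_1=(\tilde w_1,-\tilde w_1')^T$, put
$$\psi_1=\tilde\Phi_1\tilde v_1,\qquad\psi_j=\tilde a_j^{-1}\psi_1(\cdot-\tilde\theta_j),\qquad\tilde{\mathcal I}=\int_0^\pi\psi_1\tilde v_1^T\,dt.$$
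The final estimator is
$$\hat\alpha_j=\tilde\alpha_j+\tilde{\mathcal I}^{-1}\{Z_j(\psi_j)-Z_1(\psi_1)\},$$
with $\hat\alpha=\tilde\alpha$ if $\tilde{\mathcal I}$ is singular.

**Theorem 4.3** *Assume A1–A3 with $m=1$ and $w$ not constant. Then*
$$\epsilon^{-4/3}(\hat\alpha-\alpha^*)\xrightarrow{d}G=(G_j-G_1)_{2\le j\le J},$$
*where the $G_j\sim\mathcal N(0,a_j^{-10/3}\mathcal I^{-1})$ are independent.*

*This limit is optimal even in the submodel where $f$ is known and $\tau_1,\dots,\tau_J$ are unknown. For any estimator $\check\alpha$ based on the phaseless data, and any bounded continuous symmetric loss $\mathcal L\ge0$ with convex sublevel sets,*
$$\sup_{H}\ \liminf_{\epsilon\to0}\ \max_{y\in H}\ \mathbb E_{\tau^*+\epsilon^{4/3}y}\,\mathcal L\big(\epsilon^{-4/3}(\check\alpha-\alpha)\big)\ge\mathbb E\,\mathcal L(G),\tag{4.2}$$
*where $H$ ranges over the finite subsets of $\mathbb R^{2J}$. Equality holds for $\hat\alpha$.*

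For a centrally symmetric template $B=C$, so $\Phi$ is a universal constant times $|u(x(t))|^{8/3}(h+h'')^{4/3}$. The flatter and more contrasted parts of the contour receive the most weight.

### 4.4 Contours of constant width

**Theorem 4.4** *Assume A1–A3 with $m=1$ and $w$ constant.*

*(i) The rotations $\theta_j-\theta_1$ cannot be estimated faster than $\epsilon$. This rate is attained by Theorem 4.2(i).*

*(ii) Let $\hat w_j=Z_j(\tilde\Phi_j/\int_0^\pi\tilde\Phi_j)$. Then*
$$\epsilon^{-4/3}\Big(\log\frac{\hat w_j}{\hat w_1}-\log\frac{a_j}{a_1}\Big)_{j\ge2}\xrightarrow{d}(G_j-G_1)_{j\ge2},$$
*where the $G_j\sim\mathcal N(0,a_j^{-10/3}/\mathcal I_{11})$ are independent. This limit is optimal in the sense of (4.2).*

## 5 Comparison with complete images and perspectives

### 5.1 The cost of discarding the phase

The following benchmark is a routine consequence of contour estimation as in [13].

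**Proposition 5.1** *Assume A1 with $m=1$ and $u>0$ on $K$, and A2. Suppose that no rotation of angle $\theta\notin\pi\mathbb Z$ maps $K$ onto a translate of itself. For every $\gamma>0$, there is an estimator based on $Y_1,\dots,Y_J$, not using $f$, whose error for $\alpha$ is $O_{\mathbb P}(\epsilon^{2-\gamma})$.*

For a uniform non-circular ellipse, discarding the phase therefore takes the error from $\epsilon^{2-\gamma}$ to $\epsilon^{4/3}$.

For a second example, take $u=1$ and $h(t)=1+(\cos3t+\cos5t)/64$. The width is constant, and
$$\pi^2C(t)^2=1-(\cos3t+3\cos5t)^2/64.$$
This function contains the harmonic $\cos2t$. Since $P$ determines $C$ by (3.2), assumption A3 holds. Proposition 5.1 also applies, because $3$ and $5$ are coprime. The rotation error is $O_{\mathbb P}(\epsilon^{2-\gamma})$ with the phase, and at best of order $\epsilon$ without it.

### 5.2 Perspectives

Lemma 3.1 fails at flat points, so polygons and contours with inflection points require a separate analysis. We have not determined the exact constant for several contours, nor whether the interval $9/4<\sigma<3$ is maximal. It would also be interesting to know how much accuracy is recovered by oversampling the noisy modulus.

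## Appendix

### Proof of Lemma 3.1

Let $q(p,t)$ be the integral of $f$ over the line $x\cdot e^{it}=p$, so that $2\pi\hat f(r,t)=\int e^{-irp}q(p,t)\,dp$. The function $q$ is smooth for $-h(t+\pi)<p<h(t)$. By the Morse lemma with parameter $t$, $q(h(t)-y,t)$ is an odd smooth function of $\sqrt y$ near $y=0$. It therefore equals $y^{1/2}U(y,t)$, where $U$ is real and smooth and
$$U(0,t)=2\sqrt{2(h+h'')(t)}\;u(x(t)).$$

Choose a smooth $\chi_1$ on $[0,1]$, equal to $1$ near $0$, with $\chi_1(y)+\chi_1(1-y)=1$. Splitting the integral gives (3.1) with
$$z=\frac{e^{-3\pi i/4}r^{3/2}}{2\pi}\int_0^{w(t)}e^{iry}y^{1/2}U(y,t)\chi_1(y/w(t))\,dy.$$
For smooth compactly supported $G$ on $[0,\infty)$, Erdélyi's expansion [7, §2.8] states that
$$\int_0^\infty e^{iry}y^{1/2}G(y)\,dy=\frac{\sqrt\pi}2e^{3\pi i/4}r^{-3/2}\Big\{G(0)+\frac{3iG'(0)}{2r}+O(r^{-2})\Big\}.$$
The remainder is controlled by the support and finitely many derivatives of $G$. This gives the expansion of $z$. Applying $\partial_t$, or applying $r\partial_r$ and integrating by parts, produces integrals of the same form. So these derivatives are bounded.

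Finally,
$$r^3P=|z(r,t)|^2+|z(r,t+\pi)|^2+2\Re\{e^{3\pi i/2-irw}z(r,t)z(r,t+\pi)\}.$$
Expanding this identity and its derivatives gives (3.2), with $c(t)=-(A_1/A)(t)-(A_1/A)(t+\pi)$. □

### Proof of Lemma 3.2

The bound $O(r^{-3/2})$ above does not use the non-vanishing of $u$. It applies to each piece multiplied by a monomial, which proves the first assertion.

Let $p_1(t),\dots,p_{2m}(t)$ list the numbers $h_n(t)$ and $-h_n(t+\pi)$, where $h_n$ is the support function of $K_n$. Put $d_{nl}=p_n-p_l$. Summing (3.1) over the pieces gives
$$r^2\,y\cdot\dot P=-i\sum_{n,l}(y_1d_{nl}-y_2d_{nl}')\,z_n^0\,\overline{z_l^0}\,e^{-ird_{nl}}+O(|y|/r),$$
where the $z_n^0(t)$ are continuous and never zero.

For fixed $t$, group the terms with equal frequency $d_{nl}(t)$. As $\rho\to\infty$, the mean square over $r\in[\rho,2\rho]$ tends to the sum of the squared moduli of the grouped coefficients. By A1, for almost every $t$ the largest frequency comes from a single pair $(n,l)$, and $d_{nl}=w$ near $t$.

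Now integrate in $t$. By dominated convergence, the resulting quadratic forms in $y$ converge to a form bounded below by a positive multiple of $\int(y_1w-y_2w')^2dt$. Since $w$ is positive, Lipschitz, periodic and not constant, this form is positive definite. This proves (3.3). □

### Proof of Lemma 3.3

We have $I_0(2\sqrt y)=\prod_n(1+4y/j_n^2)$, where the $j_n$ are the positive zeros of the Bessel function $J_0$. Hence all derivatives of positive order of $\log I_0(2\sqrt y)$ are bounded on $[0,\infty)$. This gives the first bound.

The moments of $X$ are polynomials in $\lambda$. Differentiation under the integral then gives the regularity of $\iota$, together with $\mathbb E_\lambda\ell_\lambda=0$ and $\mathbb E_\lambda\partial_\lambda\ell_\lambda=-\iota(\lambda)$. Taylor's formula gives (3.6).

Since $\mathbb EX=1+\lambda$ and $\operatorname{Var}X=1+2\lambda$, the lower bound on $\iota$ is the Cramér–Rao inequality. Observing $\sqrt\lambda+\xi$ itself gives information $1/(2\lambda)$, so $\iota(\lambda)\le1/(2\lambda)$. With continuity at $0$, this gives the upper bound. □

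### Proof of Theorem 4.1

Consider one image. We have $\lambda_k(\tau)=R^3|F_\tau(k)|^2$, where $F_\tau(r,t)=a^2\hat f(ar,t-\theta)$. By Lemma 3.2, $|\nabla_\tau F_\tau(k)|\lesssim\langle k\rangle^{-1/2}$, locally uniformly in $\tau$. The information in $X_k$ therefore satisfies
$$\iota(\lambda_k)|\nabla_\tau\lambda_k|^2\lesssim\frac{\lambda_k}{1+\lambda_k}R^3|\nabla_\tau F_\tau(k)|^2\lesssim\frac{R^3}{\langle k\rangle}\min\Big(1,\frac{R^3}{\langle k\rangle^3}\Big).\tag{A.1}$$
The final bound also holds for $k=0$, by comparison with the Gaussian coefficient. The sum of these bounds over $k$ is $O(R^4)$.

The squared Hellinger distance is subadditive over products. Between $\tau$ and $\tau+y$, it is at most $|y|^2/4$ times the mean information along the segment. It is thus $O(R^4|y|^2)$. Taking $|y|=2c_0R^{-2}=2c_0\epsilon^{4/3}$ with $c_0$ small proves the theorem. □

### Proof of Theorem 4.2

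Replace $f$ by $f_1$, so that $\tau_1=0$. Put $y_j=\alpha_j^*-\alpha_j$ and $|y|=\max_j|y_j|$, with angles taken in $[-\pi/2,\pi/2]$. Then
$$M_\epsilon=J^{-2}\sum_{j<l}\|T_{-\alpha_j}\hat P_j-T_{-\alpha_l}\hat P_l\|_\mu^2=M(y)+E(y),$$
where $M$ is the noiseless criterion. In particular $M(0)=0$ and $M(y)\ge J^{-2}\max_j\|T_{y_j}P-P\|_\mu^2$. All constants below are locally uniform in $\alpha^*$.

**Growth of $M$.** Suppose that $T_\tau P=P$ on $r\le1/2$. By analyticity, equality holds everywhere. Integration gives $a=1$, and A3 then gives $\tau=0$. Similarly, if $\tau\cdot\dot P=0$ on this disc, then $T_{s\tau}P=P$ for all real $s$, so $\tau=0$. By compactness, $M(y)\gtrsim|y|^2$, uniformly in $\delta\ge1$.

Now let $w$ be non-constant. Lemma 3.2 gives $T_\tau P-P=\tau\cdot\dot P+O(|\tau|^2/r)$ for $r\geq1$. By (3.3), there is $c_1>0$ such that
$$\|T_\tau P-P\|_\mu^2\gtrsim\rho^{2\sigma-4}|\tau|^2\qquad\text{whenever }\rho_0\le\rho\le\min(\delta/4,\,c_1/|\tau|).$$
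Take the largest such $\rho$, or use the previous bound if there is none. This yields
$$M(y)\gtrsim|y|^2\min(\delta,1/|y|)^{2\sigma-4}.\tag{A.2}$$

**Size of $E$.** Put $\gamma=\epsilon\delta^{2\sigma-9/2}$. We claim that every derivative of $E$ of order $n\in\{1,2\}$ has $L^p(\mathbb P)$ norm $O(\gamma\delta^{n-1})$, uniformly in $y$, for each $2\le p<\infty$.

We use $\epsilon^2\delta^3\le1$, and the Marcinkiewicz–Zygmund bound $\|\sum\beta_k\zeta_{jk}\|_{L^p}^2\lesssim\sum\beta_k^2\nu_k^2$. Below, $q$ is arbitrarily large. The function $E$ consists of three kinds of terms.

(a) *Terms $\langle T_\tau P,T_{\tau'}N_j\rangle_\mu$.* Each derivative in the parameters costs a factor $\langle\omega\rangle$ in the integrand. A derivative of order $n$ is therefore a sum $\sum\beta_k\zeta_{jk}$ with
$$|\beta_k|\lesssim\langle k\rangle^{2\sigma-5+n}\langle k/\delta\rangle^{-q}.$$
Since $\sigma>9/4$, its squared norm is $O(\epsilon^2\delta^{4\sigma-11+2n})=O(\gamma^2\delta^{2n-2})$.

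(b) *Terms $\langle T_\tau N_j,T_{\tau'}N_l\rangle_\mu$ with $j\ne l$.* A derivative of order $n$ is a sum $\sum\beta_{kk'}\zeta_{jk}\zeta_{lk'}$ with
$$|\beta_{kk'}|\lesssim\langle k\rangle^{2\sigma-2+n}\langle k/\delta\rangle^{-q}\langle k'-Sk\rangle^{-q},$$
where $S$ is a linear similarity ranging in a compact set. The two images are independent, so the moment inequality can be applied twice. The squared norm is $O(\epsilon^4\delta^{4\sigma-8+2n})=O(\gamma^2\delta^{2n-2})$.

(c) *Terms $\|T_\tau N_j\|_\mu^2$.* By a change of variables, such a term equals
$$a^{8-2\sigma}\int N_j^2\,\chi\big(r/(a\delta)\big)\,r^{2\sigma-1}dr\,dt.$$
No derivative falls on $N_j$, and $\|N_j(\omega)\|_{L^{2p}}\lesssim\epsilon\langle\omega\rangle^{-3/2}$ for $|\omega|\lesssim R$. The derivatives thus have norm $O(\epsilon^2\delta^{2\sigma-3})=O(\gamma)$.

This proves the claim. For $p>2J-2$, Sobolev's inequality shows that the supremum of $|\nabla E|$ on a ball of radius $1/\delta$ has $L^p$ norm $O(\gamma)$. The parameter set is covered by $O(\delta^{2J-2})$ such balls. Taking $p$ large, we obtain for every $\vartheta>0$
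$$\sup_{|y|\le1/\delta}|\nabla E|=O_{\mathbb P}(\gamma),\qquad\sup_y|\nabla E|=O_{\mathbb P}(\gamma\delta^\vartheta).\tag{A.3}$$

**Conclusion.** The minimizer $\hat y$ satisfies $M(\hat y)\le E(0)-E(\hat y)$. For $\delta=1$, this gives $|\hat y|^2\le|\hat y|\,O_{\mathbb P}(\epsilon)$, which proves (i).

For (ii), choose $\vartheta<\min(1,6-2\sigma)$ and note that $\gamma\le\delta^{2\sigma-6}$. On the event $|\hat y|>1/\delta$, the bounds (A.2) and (A.3) give
$$\min(1,\delta^{2\sigma-5})\lesssim|\hat y|^{5-2\sigma}=O_{\mathbb P}(\delta^{2\sigma-6+\vartheta}).$$
This event therefore has probability tending to zero. On its complement, $\delta^{2\sigma-4}|\hat y|=O_{\mathbb P}(\gamma)$, that is, $|\hat y|=O_{\mathbb P}(\epsilon\delta^{-1/2})$. □

### Proof of Proposition 4.1

We need two lemmas. Write $\Delta w=w-\tilde w$, and similarly for $B$, $C$ and $c$.

**Lemma A.1** *With probability tending to one,*
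$$R\|\Delta w\|_{C^1}+\|\Delta B\|_{C^1}+\|\Delta C\|_{C^1}\le R^{-0.9},\qquad\|\Delta c\|_\infty\le R^{-1/2}.\tag{A.4}$$

*Proof.* A $C^q$ ball of radius $L$ on an interval has uniform metric entropy $O((L/x)^{1/q})$ at scale $x$ [16, Theorem 2.7.1]. Hence $\log|\mathcal H_0|=\tilde O(R^{0.03})$.

Let $\eta_0\in\mathcal H_0$ be nearest to $\eta^*$. By (3.2),
$$\|P-Q_{\eta^*}\|_*^2\lesssim R^3\int_{R^{3/5}}^\infty r^{-6}dr=O(1).$$
Also $|Q_{\eta_0}-Q_{\eta^*}|=\tilde O(r^{-2}R^{-3})$, so $\|Q_{\eta_0}-Q_{\eta^*}\|_*=o(1)$. Since $\kappa$ is a Schwartz function, $\hat P-\hat P^-$ and its derivatives are uniformly $O_{\mathbb P}(R^{-q})$ on $r\le R/(2L)$, for every $q$.

On the annulus defining $\|\cdot\|_*$, we have $\sum_k\nu_k^2|\kappa(\omega-k)|\lesssim R^{-3}r^{-3}$. The Cauchy–Schwarz inequality then gives $\operatorname{Var}\langle N,G\rangle_*\lesssim\|G\|_*^2$ for deterministic $G$. This variable is a Gaussian polynomial of degree two, so its $L^p$ norm is at most $p$ times its $L^2$ norm [11, Theorem 5.10].

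Take $p=2+\log|\mathcal H_0|$. The maximum of $|\langle N,G\rangle_*|/\|G\|_*$ over the nonzero $G=Q_\eta-Q_{\eta_0}$, $\eta\in\mathcal H_0$, is then $\tilde O_{\mathbb P}(R^{0.03})$. By the definition of $\tilde\eta$,
$$\|Q_{\tilde\eta}-Q_{\eta_0}\|_*^2\le2\langle\hat P^--Q_{\eta_0},\,Q_{\tilde\eta}-Q_{\eta_0}\rangle_*.$$
It follows that
$$\|Q_{\tilde\eta}-Q_{\eta^*}\|_*=\tilde O_{\mathbb P}(R^{0.03}).\tag{A.5}$$

We now convert this into bounds on the parameters. Fix a smooth probability density $\beta$ supported in $[1,2]$, and let $R^{3/5}\le\rho\le R/(4L)$. For fixed $t$, expand $r^6(Q_{\tilde\eta}-Q_{\eta^*})^2$ and integrate it against $\beta(r/\rho)\,dr/\rho$.

The terms oscillating at the frequencies $w$, $\tilde w$, $2w$, $2\tilde w$ and $w+\tilde w$ contribute $O(R^{-q})$ for every $q$. This follows from repeated integration by parts, since these frequencies are at least $1/L$. The remaining terms give
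$$(\Delta B)^2+\tfrac12(\Delta C)^2+2C\tilde C\,\Theta(\rho\Delta w,\Delta c/\rho),\qquad\Theta(x,y)=\int\sin^2\Big(\frac{xs+y/s}2\Big)\beta(s)\,ds.$$

On the strip $|y|\le1$, the function $\Theta$ vanishes only at the origin, has a positive definite Hessian there, and tends uniformly to $1/2$ as $|x|\to\infty$. Hence $\Theta\gtrsim\min(1,|x|+|y|)^2$ on this strip. Integrating in $t$ and using (A.5), we get
$$\int_0^\pi\Big\{(\Delta B)^2+(\Delta C)^2+\min\big(1,\rho|\Delta w|+|\Delta c|/\rho\big)^2\Big\}dt=\tilde O_{\mathbb P}(\rho R^{-2.94}).$$

First take $\rho=R^{3/5}$, and recall that $|\Delta w|,|\Delta c|\le2L$. The $L^2$ norms of $\Delta B$, $\Delta C$ and $\Delta w$ are $\tilde O_{\mathbb P}(R^{-1.17})$, and that of $\Delta c$ is $\tilde O_{\mathbb P}(R^{-0.57})$. The interpolation inequality
$$\|G\|_{C^1}\lesssim\|G\|_{H^2}\lesssim\|G\|_{L^2}^{0.98}\|G\|_{C^{100}}^{0.02}$$
gives the required bounds for $B$, $C$ and $c$. It also gives $\|\Delta w\|_\infty=o_{\mathbb P}(1/R)$.

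Now take $\rho=R/(4L)$. Since $\rho|\Delta w|\le1$ with probability tending to one, we obtain $\|\Delta w\|_{L^2}=\tilde O_{\mathbb P}(R^{-1.97})$. Interpolation gives $\|\Delta w\|_{C^1}=\tilde O_{\mathbb P}(R^{-1.93})$. □

**Lemma A.2** *Let $F(s,t,\varphi)$ be $\pi$-periodic in $t$, $2\pi$-periodic in $\varphi$, and zero for $s\notin[1/L,L]$. Suppose that $F$ and its first two $\varphi$-derivatives have $C^1$ norms in $(s,t)$ at most $\Omega$. Then, uniformly in $\eta\in\mathcal H$,*
$$R^{-2}\sum_{k\in\Lambda}F(s_k,t_k,\varphi_{\eta,k})=\int_0^\pi\!\!\int_0^\infty\mathrm{av}[F]\,s\,ds\,dt+\tilde O(\Omega R^{-1/2}).$$

*Proof.* By evenness we may sum over $\mathbb Z^2$ and divide by two. Write $F=\sum_nF_n(s,t)e^{in\varphi}$, where $\|F_n\|_{C^1}\lesssim\Omega\langle n\rangle^{-2}$. The term $n=0$ is a Riemann sum for the integral, with error $\tilde O(\Omega/R)$.

Let $n\ne0$. By symmetry it suffices to treat the region $|k_1|\le|k_2|$, where only $R/(2L)\le|k_2|\le LR$ matters. There
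$$\partial_{k_1}^2\varphi_{\eta,k}=(w+w'')(t)\,\frac{\sin^2t}r+\tilde O(R^{-3}),$$
which is of exact order $1/R$, up to powers of $L$.

Van der Corput's inequality [9, Theorem 2.2] states that if $x\le|\phi''|\le\beta x$ on an interval of length $N\ge1$, then the sum of $e^{i\phi}$ over its integers is $O(\beta Nx^{1/2}+x^{-1/2})$. So the sum of $e^{in\varphi_{\eta,k}}$ over any interval of values of $k_1$ in this region is $\tilde O(|n|^{1/2}R^{1/2})$.

Partial summation in $k_1$, followed by summation in $k_2$, bounds the $n$-th lattice sum by $\tilde O(\Omega|n|^{-3/2}R^{3/2})$. These bounds are summable in $n$. □

**Convergence of $\tilde\Phi$.** The substitution $\lambda=s^{-3}(B-C\sin\varphi)$ shows that
$$\int_0^\infty\mathrm{av}\big[\iota(\lambda_{\eta^*})g_{\eta^*}^2\big]\,s\,ds=\Phi(t).\tag{A.6}$$
For $B\ge C>0$, we have $C^2\cos^2\varphi\le2C(B-C\sin\varphi)$. Lemma 3.3 then gives $s\,\iota(\lambda_\eta)g_\eta^2\lesssim\min(1,s^{-3})$ whenever $C$ is bounded. With (A.4), this shows that $\tilde\Phi\to\Phi$ uniformly in probability.

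Lemma 3.3 also gives $\|\tilde\Phi\|_{C^1}=\tilde O(1)$. Restricting the integral to $1\le s\le2$ gives $\tilde\Phi\gtrsim L^{-3}$. Hence $\psi/\tilde\Phi$ has $C^1$ norm $\tilde O(1)$ and converges uniformly in probability to $\psi_0$.

**Normality of $V$.** On the support of $\Gamma$, (3.2) gives $\lambda_k=R^3Q_{\eta^*}(k)+\tilde O(R^{-2})$. By Lemma A.2 and (A.6), for every smooth $\psi_0$,
$$\operatorname{Var}V(\psi_0)=R^{-2}\sum_{k\in\Lambda}\Gamma(s_k)^2\psi_0(t_k)^2g_k^2\,\iota(\lambda_k)\longrightarrow\int_0^\pi\psi_0^2\Phi\,dt.\tag{A.7}$$
The variable $V(\psi_0)$ is a sum of $\tilde O(R^2)$ independent centered terms, each of $L^4$ norm $\tilde O(1/R)$. Lyapunov's theorem gives the normal limit.

**Conditional mean of $Z$.** Work conditionally on $\mathcal F$, on the event (A.4). The $X_k$ with $\Gamma(s_k)\neq0$ are independent of $\mathcal F$. For these $k$, Taylor's formula gives
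$$\lambda_k-\tilde\lambda_k=R\,\tilde g_k\Delta w+s_k^{-3}(\Delta B-\Delta C\sin\varphi_{\tilde\eta,k})+\tilde O(R^{-3/2}).$$
The remainder contains the contribution of $\Delta c/r_k$, the quadratic terms, and the error in (3.2). In particular, $\lambda_k-\tilde\lambda_k=\tilde O(R^{-0.9})$.

By (3.6), the conditional mean of $Z(\psi)-\int\psi\tilde w$ is
$$R^{-3}\sum_{k\in\Lambda}F(s_k,t_k,\varphi_{\tilde\eta,k})+\tilde O(R^{-5/2}),$$
where
$$F=\Gamma\,\frac\psi{\tilde\Phi}\,\iota(\lambda_{\tilde\eta})\,g_{\tilde\eta}\big\{R\,g_{\tilde\eta}\Delta w+s^{-3}(\Delta B-\Delta C\sin\varphi)\big\}.$$
Lemma A.2 applies with $\Omega=\tilde O(R^{-0.9})$. The part of $F$ containing $\Delta B$ and $\Delta C$ is $\cos\varphi$ times a function of $\sin\varphi$, so its mean over $\varphi$ is zero. The other part integrates to $R\int\psi\Delta w$, by the definition of $\tilde\Phi$. Therefore
$$\mathbb E[Z(\psi)\mid\mathcal F]=\int_0^\pi\psi w\,dt+\tilde O(R^{-2.4}).$$

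**Conditional fluctuation of $Z$.** On the same event, $\tilde g_k-g_k=\tilde O(R^{-0.9})$. By (3.6) and (A.7),
$$\operatorname{Var}\big(R^2Z(\psi)-V(\psi_0)\mid\mathcal F\big)\lesssim\|\psi/\tilde\Phi-\psi_0\|_\infty^2\operatorname{Var}V(1)+\tilde O(R^{-1.8})=o_{\mathbb P}(1).$$
Since $V(\psi_0)$ is conditionally centered and $R^2=\epsilon^{-4/3}$, the proposition follows. □

### Proof of Theorem 4.3

By (4.1), we may again replace $f$ by $f_1$ and assume $\tau_1^*=0$.

**Expansion of the estimator.** As noted in the proof of Lemma A.1, $\hat P_j-\hat P_j^-$ and its derivatives are negligible on bounded sets. So (A.3) with $\delta=1$ also holds for the truncated periodograms, and $y=\alpha_j^*-\tilde\alpha_j=O_{\mathbb P}(\epsilon)$.

Write $y=(y_1,y_2)$. Using (A.4) and $\epsilon^2=R^{-3}$, we find
$$\int_0^\pi\psi_jw_j-\int_0^\pi\psi_1w=\int_0^\pi\psi_1(t)\{e^{y_1}w(t-y_2)-w(t)\}\,dt=\tilde{\mathcal I}y+o_{\mathbb P}(R^{-2}).$$
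Moreover, $\tilde{\mathcal I}\to\mathcal I$ in probability.

Each $\psi_j$ is $\mathcal F$-measurable and has $C^1$ norm $\tilde O(1)$. By (4.1), it converges uniformly in probability to $a_j^{-1}(\Phi v)(\cdot-\theta_j)=a_j^{-10/3}\Phi_jv_j$. Proposition 4.1 gives
$$R^2(\hat\alpha_j-\alpha_j^*)=\mathcal I_j^{-1}V_j(v_j)-\mathcal I_1^{-1}V_1(v_1)+o_{\mathbb P}(1).\tag{A.8}$$
The vectors $V_j(v_j)$ are independent and converge in law to $\mathcal N(0,\mathcal I_j)$. This proves the first assertion.

**Local asymptotic normality.** Consider one image, drop its index, and change its parameter by $R^{-2}y$ for a fixed $y\in\mathbb R^2$. We show that the log-likelihood ratio is
$$y\cdot V(v)-\tfrac12y^T\mathcal Iy+o_{\mathbb P}(1).\tag{A.9}$$
This part of the proof also holds when $w$ is constant.

Let $\mathcal B=\{k\in\Lambda:2/L\le s_k\le L/2\}$. By (A.1), the other frequencies of $\Lambda\cup\{0\}$ carry total information $O(R^4/L)$. The Hellinger distance between their two joint laws tends to zero, so they contribute $o_{\mathbb P}(1)$ to the log-likelihood ratio.

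On the support of $\Gamma$, (3.2) gives $\nabla_\tau\lambda_k=R\,g_kv(t_k)+\tilde O(1)$. The same information bound therefore shows that the frequencies outside $\mathcal B$ contribute to $V(v)$ a term whose variance tends to zero.

For $k\in\mathcal B$, the second derivatives of $\lambda_k$ in $\tau$ are $\tilde O(R^2)$, by Lemma 3.2. The increment of $\lambda_k$ is thus
$$e_k=R^{-1}g_k\;y\cdot v(t_k)+\tilde O(R^{-2}).$$
By Lemma 3.3, these frequencies contribute
$$\sum_{k\in\mathcal B}e_k\ell_{\lambda_k}(X_k)+\frac12\sum_{k\in\mathcal B}e_k^2\,\partial_\lambda\ell_{\lambda_k}(X_k)+\tilde O_{\mathbb P}(1/R).$$
The first sum is $y\cdot V(v)+o_{\mathbb P}(1)$. The second has variance $\tilde O(R^{-2})$, and its mean $-\sum e_k^2\iota(\lambda_k)$ tends to $-y^T\mathcal Iy$ by (A.7). This proves (A.9).

The submodel is thus locally asymptotically normal at rate $R^2$, with information $\operatorname{diag}(\mathcal I_1,\dots,\mathcal I_J)$. The Hájek–Le Cam theorem [16, Theorem 3.11.5] bounds the local minimax risk below by the minimax risk of the limiting Gaussian shift experiment. For the linear parameter $(\tau_j-\tau_1)_{j\ge2}$, this is (4.2).

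By (A.8), (A.9) and Le Cam's third lemma, $R^2(\hat\alpha-\alpha)$ converges to $G$ under every local alternative. Hence equality holds for $\hat\alpha$. □

### Proof of Theorem 4.4

(i) Consider one image and put $F=e^{irh(t)}\hat f$, so that $P=|F|^2$. By (3.1),
$$F=r^{-3/2}\Big\{e^{3\pi i/4}z(r,t)+e^{-3\pi i/4+irw}\,\overline{z(r,t+\pi)}\Big\}.$$
Since $w$ does not depend on $t$, we have $|\partial_tF|\lesssim r^{-3/2}$. As in (A.1), the information about $\theta$ in $X_k$ is $O(\epsilon^{-2}|k|^{-3})$, uniformly in $\theta$. The law of $X_0$ does not depend on $\theta$. The total information is therefore $O(\epsilon^{-2})$, and the Hellinger argument of Theorem 4.1 applies with a change of size $2c_0\epsilon$.

(ii) Apply Proposition 4.1 with the constant function $\psi_0=1/\int_0^\pi\Phi_j$. Since $w_j=a_jw$ is constant, $\hat w_j$ is positive with probability tending to one, and
$$R^2\log(\hat w_j/w_j)=V_j(w_j)/(\mathcal I_j)_{11}+o_{\mathbb P}(1).$$
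This gives the stated limit. Optimality follows as above from (A.9), restricted to changes of scale. □

### Proof of Proposition 5.1

Fix a large integer $q$. Consider the convex bodies in $\mathcal D$ whose support functions have $C^q$ norm at most $L$. Let $\mathcal K$ be a minimal $\epsilon^2$-net of this class for the Hausdorff distance. Then $\log|\mathcal K|=\tilde O(\epsilon^{-2/q})$.

Let $S_j$ be the support of $f_j$, and let $\hat S_j$ maximize $\int_SdY_j-|S|/L$ over $S\in\mathcal K$. For small $\epsilon$ we have $u\ge2/L$ on $K$. The mean of this criterion at $S_j$ then exceeds its mean at $S$ by at least $|S\triangle S_j|/L$.

Compare $\hat S_j$ with a net point $S_j^0$ such that $|S_j^0\triangle S_j|=O(\epsilon^2)$. The Gaussian union bound gives
$$|\hat S_j\triangle S_j|/L\le O(\epsilon^2)+\tilde O_{\mathbb P}(\epsilon^{1-1/q})\,|\hat S_j\triangle S_j^0|^{1/2}.$$
Thus $|\hat S_j\triangle S_j|=\tilde O_{\mathbb P}(\epsilon^{2-2/q})$.

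Let $\hat\phi_j$ minimize $|\hat S_j\triangle\phi(\hat S_1)|$ over the direct similarities $\phi$ whose scale is allowed by $\mathcal A$. By the triangle inequality, $|S_j\triangle\hat\phi_j(S_1)|=\tilde O_{\mathbb P}(\epsilon^{2-2/q})$.

The first variation of $|K\triangle\phi(K)|$ along an infinitesimal similarity $\Xi$ is $\int_{\partial K}|\Xi\cdot\mathbf n|$, where $\mathbf n$ is the outer normal. For $\Xi\ne0$, this vanishes only if $K$ is a disc, which is excluded. By compactness,
$$|K\triangle\phi(K)|\gtrsim\min\big(1,\operatorname{dist}(\phi,\operatorname{Stab}K)\big),$$
where $\operatorname{Stab}K$ is the group of direct similarities preserving $K$. This group contains only the identity and possibly a half-turn. So the scale and angle of $\hat\phi_j$ estimate $\alpha_j^*$ with error $\tilde O_{\mathbb P}(\epsilon^{2-2/q})$. It remains to take $q>2/\gamma$. □
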